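# When Is Negation Free? Excluded Middle and Query Containment over Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badia, Noguera, Petreni, Portone and Tannen found that safe negated atoms do not raise the complexity of conjunctive query containment over many semirings, although they do over the Boolean semiring. We ask which property of a semiring is responsible. We work with naturally ordered commutative semirings and model-defining interpretations, and queries may have free variables.

For every such semiring without zero divisors, we prove that either the law of excluded middle contributes to no containment at all, or containment is coNEXP-hard. If addition is also idempotent, the two cases are separated by a condition on polynomial inequalities, and in the first case negated atoms can be treated as new relations. The condition is decidable for finite semirings. Over the natural numbers, excluded middle destroys decidability: bag containment with safe negation is undecidable over a fixed schema of *unary* relations, where the problem for Boolean queries without negation is in NP.

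## 1 Introduction

**Motivation.** Under set semantics, containment of conjunctive queries (CQs) is NP-complete [3]. For CQs with safe negated atoms (CQNs) it is $\Pi^p_2$-complete for every fixed arity bound $k\ge2$ [4], and coNEXP-complete in general [7]. Containment of CQs has also been studied for databases annotated in a semiring [10], notably by Green [9] and by Kostylev, Reutter and Salamon [14].

**Negative Information.** Badia et al. [2] extended this study to negated atoms, using the *model-defining* interpretations of Grädel and Tannen [8]. These give a non-zero value to exactly one of $R(\vec a)$ and $\neg R(\vec a)$. They showed that CQN containment is NP-complete over every bounded distributive lattice with more than two elements, while the lineage semiring $\mathrm{Which}(X)$ behaves like the Boolean semiring $\mathbb B$. These results are proved case by case, and they suggest a question that, to our knowledge, has not been raised:

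> Over which semirings is negation free, and what must it cost when it is not?

We approach it by allowing both $R(\vec a)$ and $\neg R(\vec a)$ to be zero, that is, by dropping excluded middle. We call a semiring *sensitive* if some containment then fails. We say that *negation is free* if every $\neg R$ can be treated as a new relation symbol, unless the contained query is contradictory.

**Bag Semantics.** Bag containment of CQs was recently proved undecidable by Konstantinidis, Li and Mogavero [13] and by Chen [5], which settles the general problem for CQNs as well. It remains decidable for Boolean CQs when the containing query is chordal with a simple junction tree [1], or when the contained query is hierarchical [6]. Queries over unary relations lie in both classes. We show that neither result survives safe negation.

**Contributions.** All semirings are commutative and naturally ordered, and containment is over model-defining interpretations.

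1. Over every sensitive semiring without zero divisors, CQN containment is coNEXP-hard, and it is $\Pi^p_2$-hard for some fixed arity bound (Theorem 3). One containment that needs excluded middle is enough to force this. The assumption on zero divisors cannot be dropped (Proposition 5).
2. Over an idempotent semiring without zero divisors, negation is free exactly when the semiring is not sensitive. This happens exactly when it has no *gap*, a certain kind of inequality that holds for non-zero values but fails at zero (Theorem 7). For finite semirings of this kind the classification is effective (Corollary 9).
3. Over $\mathbb N$, containment of Boolean CQNs is co-r.e.-complete for a fixed schema of unary relations. Without excluded middle the same problem is in NP (Theorem 10).

**Table 1.** Containment of CQNs over model-defining interpretations, with no arity bound unless stated.

| Semirings | Sensitive | Containment |
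|---|---|---|
| Bounded distributive lattices $\neq\mathbb B$ | no | negation is free [2] |
| Absorptive semirings $\neq \mathbb B$, unless there is a least non-zero element and its square is $0$ | no | negation is free |
| $\mathbb N[X]$, $\mathbb B[X]$, $\mathrm{Trio}(X)$, $\mathrm{Why}(X)$, with $X$ infinite | no | negation is free |
| $\mathbb Q_{\ge0}$, $\mathbb R_{\ge0}$, arctic over $\mathbb Z$ or $\mathbb R$ | no | negation is free |
| $\mathbb B$, $\mathrm{Which}(X)$ | yes | coNEXP-complete [7, 2] |
| $\mathrm{Why}(X)$ with $X$ finite, arctic over $\mathbb N$ | yes | coNEXP-complete |
| $\mathbb N$ | yes | undecidable for unary relations |
| Three-element Łukasiewicz (has zero divisors) | yes | in NP |

The conclusion of [2] announces NP-completeness for the tropical, Viterbi, Łukasiewicz and arctic semirings. The second row shows that negation is free for the first three, taken over real intervals. For the arctic semiring, the answer depends on whether negative weights are available.

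## 2 Preliminaries

### 2.1 Semirings

A *semiring* $\mathbb S$ is always commutative, has $0\neq1$, and is *naturally ordered*: the relation "$a\le b$ iff $a+c=b$ for some $c$" is a partial order. Both operations are then monotone, and a sum is $0$ only if all its terms are.

We call $\mathbb S$ *positive* if it has no zero divisors. It is *idempotent* if $a+a=a$, in which case $+$ is the least upper bound. It is *absorptive* if $1+a=1$, which implies idempotence and $ab\le a$.

We use the provenance semirings of [9, 2]. In particular, $\mathrm{Trio}(X)$ is $\mathbb N[X]$ with exponents dropped. The elements of $\mathrm{Why}(X)$ are finite sets of finite subsets of $X$, with union as sum and pairwise union as product. The *arctic semiring* over $M\in\{\mathbb N,\mathbb Z,\mathbb R\}$ is $(M\cup\{-\infty\},\max,+,-\infty,0)$.

### 2.2 CQNs and their semiring semantics

A *CQN* is a formula $P(\vec u)=\exists\vec z\,(\ell_1\wedge\dots\wedge\ell_r)$, where $r\geq1$ and the $\ell_i$ are relational literals, possibly repeated. Relation symbols have positive arity. We require *safety*: every variable occurs in a positive literal. The query is *Boolean* if its head $\vec u$ is empty. It is *consistent* if it does not contain an atom together with its negation.

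A *homomorphism* $Q\to P$ is a map $\mathrm{var}(Q)\to\mathrm{var}(P)$ that fixes the head and sends each literal of $Q$ to a literal of $P$.

An *interpretation* $\pi$ over a finite set $A$ gives every ground literal over $A$ a value in $\mathbb S$. We put
$$\pi[\![P(\vec t)]\!]=\sum_{v\,:\,v(\vec u)=\vec t}\ \prod_{i=1}^r\pi(v(\ell_i)),$$
where $v$ ranges over maps $\mathrm{var}(P)\to A$. An interpretation is *consistent* (con) if, for every ground atom, at least one of the atom and its negation has value $0$. It is *model-defining* (md) if exactly one does. It is *classical* if it is md and takes only the values $0$ and $1$.

### 2.3 Containment

Let $\theta\in\{\mathrm{md},\mathrm{con},\mathrm{all}\}$ be a class of interpretations, and let $P,Q$ have the same head. We write $P\sqsubseteq^\theta_{\mathbb S}Q$ if $\pi[\![P(\vec t)]\!]\le\pi[\![Q(\vec t)]\!]$ for all $\pi\in\theta$ and all $\vec t$. In [2], $A$ must be the active domain of an instance. As shown there, this makes no difference for safe queries.

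The relation $\sqsubseteq^{\mathrm{all}}_{\mathbb S}$ is ordinary containment of the CQs obtained by replacing each $\neg R$ with a new relation symbol.

**Definition 1.** The semiring $\mathbb S$ is *sensitive* if there are CQNs with $P\sqsubseteq^{\mathrm{md}}_{\mathbb S}Q$ and $P\not\sqsubseteq^{\mathrm{con}}_{\mathbb S}Q$. *Negation is free* over $\mathbb S$ if $P\sqsubseteq^{\mathrm{md}}_{\mathbb S}Q$ implies $P\sqsubseteq^{\mathrm{all}}_{\mathbb S}Q$ whenever $P$ is consistent.

An inconsistent query is $0$ under every consistent interpretation. So if negation is free, then $\mathbb S$ is not sensitive, and CQN containment is polynomial-time equivalent to CQ containment over $\mathbb S$.

**Theorem 2** ([4, Thm. 12.3], [7, Thm. 2]). *Deciding $P\sqsubseteq^{\mathrm{md}}_{\mathbb B}Q$ is $\Pi^p_2$-complete for arity at most $2$, and coNEXP-complete in general.*

## 3 Semirings without zero divisors

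In this section, we turn an arbitrary witness of sensitivity into a reduction from the Boolean problem.

**Theorem 3.** *For every positive semiring $\mathbb S$, at least one of the following holds:*

1. *The relations $\sqsubseteq^{\mathrm{md}}_{\mathbb S}$ and $\sqsubseteq^{\mathrm{con}}_{\mathbb S}$ coincide on CQNs.*
2. *Deciding $\sqsubseteq^{\mathrm{md}}_{\mathbb S}$ is coNEXP-hard, and it is $\Pi^p_2$-hard for a fixed arity bound depending on $\mathbb S$.*

The idea is to substitute formulas for the literals of the witness. These formulas satisfy excluded middle if a given Boolean containment holds. If it fails, they can define any consistent interpretation.

*Proof.* Suppose that item 1 fails. Fix queries $P(\vec u)\sqsubseteq^{\mathrm{md}}_{\mathbb S}Q(\vec u)$ over a schema $\tau$, a consistent interpretation $\pi_0$ over $A_0$, and a tuple $\vec t_0$ with
$$\pi_0[\![P(\vec t_0)]\!]\not\le\pi_0[\![Q(\vec t_0)]\!].$$

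Let $(P_0,Q_0)$ be an instance of containment over $\mathbb B$, in a schema $\sigma$ disjoint from $\tau$. We may assume that both heads are empty, by marking each head variable with its own new unary relation and quantifying it. We may also assume that $Q_0$ is consistent, since otherwise containment holds iff $P_0$ is inconsistent. Write $P_0=\exists\vec y\,\varphi(\vec y)$ and $Q_0=\exists z_1\dots z_s\,\psi(\vec z)$.

*The construction.* We add a 4-ary relation $L$, binary relations $M_1,\dots,M_s$, and for each $R\in\tau$ a relation $K_R$ of the same arity as $R$. We also add new head variables
$$\vec p=(e_0,e_1,g_1,g_2,\vec y,z_1^*,\dots,z_s^*).$$
Define
$$D(x):=L(x,g_1,x,e_0)\wedge L(x,g_2,e_1,x),$$
$$\Theta_R(\vec x):=\exists g\,\vec v\,\vec w\,\vec z\ \Big(\bigwedge_i L(x_i,g,v_i,w_i)\wedge K_R(\vec v)\wedge\neg K_R(\vec w)\wedge\bigwedge_jM_j(g,z_j)\wedge\psi(\vec z)\Big).$$
Let $\Lambda$ be the conjunction of:

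- $\varphi(\vec y)$ and $\psi(\vec z^{\,*})$;
- $M_j(g_1,z_j^*)$ and $M_j(g_2,y)$, for all $j$ and all $y$ in $\vec y$;
- $K_R(e_1,\dots,e_1)$ and $\neg K_R(e_0,\dots,e_0)$, for all $R\in\tau$.

For $F\in\{P,Q\}$, replace each positive literal $R(\vec x)$ of $F$ by $R(\vec x)\wedge\bigwedge_iD(x_i)$. Replace each negative literal $\neg R(\vec x)$ by $\neg R(\vec x)\wedge\Theta_R(\vec x)$, using fresh bound variables every time. Conjoin $\Lambda$ and move the quantifiers to the front.

The result $F^*(\vec u,\vec p)$ is a safe CQN computable in polynomial time. Its arities are at most the maximum of $4$ and the arities in $\tau\cup\sigma$. By Theorem 2, it suffices to prove
$$P_0\sqsubseteq^{\mathrm{md}}_{\mathbb B}Q_0\iff P^*\sqsubseteq^{\mathrm{md}}_{\mathbb S}Q^*.$$

*The derived interpretation.* Take an md interpretation $\pi$ and values for $\vec p$, which we denote by the same letters. Let $A'=\{a:\pi[\![D(a)]\!]\ne0\}$, and define a $\tau$-interpretation over $A'$ by
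$$\pi'(R(\vec a))=\pi(R(\vec a))\prod_i\pi[\![D(a_i)]\!],\qquad \pi'(\neg R(\vec a))=\pi(\neg R(\vec a))\cdot\pi[\![\Theta_R(\vec a)]\!].$$
By safety, an assignment that sends a variable of $F$ outside $A'$ contributes $0$ to $F^*$. Hence $P^*$ and $Q^*$ both vanish unless $\vec t$ lies in $A'$. For $\vec t$ in $A'$, distributivity gives
$$\pi[\![F^*(\vec t,\vec p)]\!]=\pi[\![\Lambda]\!]\cdot\pi'[\![F(\vec t)]\!].\tag{1}$$

($\Rightarrow$) We may assume $\pi[\![\Lambda]\!]\neq0$, so every literal of $\Lambda$ is non-zero. Let $B$ be the set of values of $\vec y$. Regard it as a $\sigma$-structure whose facts are the atoms over $B$ with non-zero value. Since $\pi$ is md, a literal is true in $B$ iff its value is non-zero. Thus $B$ satisfies $P_0$, and therefore $Q_0$. Choose $\vec b$ in $B$ such that every literal of $\psi(\vec b)$ is non-zero.

Now let $\vec a$ be a tuple over $A'$. We choose values for the bound variables of $\Theta_R(\vec a)$.

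- If $\pi(K_R(\vec a))\neq0$, take $g=g_1$, $\vec v=\vec a$, $\vec w=(e_0,\dots,e_0)$ and $\vec z=\vec z^{\,*}$.
- Otherwise $\pi(\neg K_R(\vec a))\ne0$. Take $g=g_2$, $\vec v=(e_1,\dots,e_1)$, $\vec w=\vec a$ and $\vec z=\vec b$.

In either case all literals of $\Theta_R$ are non-zero. Positivity gives $\pi[\![\Theta_R(\vec a)]\!]\ne0$, and it then shows that $\pi'$ and $\pi$ vanish on the same $\tau$-literals over $A'$. So $\pi'$ is md. The containment $P\sqsubseteq^{\mathrm{md}}_{\mathbb S}Q$ and (1) give the required inequality.

($\Leftarrow$) We prove the contrapositive. Let $B$ be a finite structure satisfying $P_0$ but not $Q_0$. Take as domain the disjoint union of $A_0$, $B$ and $\{e_0,e_1,g_1,g_2,z_1^*,\dots,z_s^*\}$. Give $\vec y$ values satisfying $\varphi$ in $B$, and let the other variables of $\vec p$ denote themselves. Outside $\tau$, let $\pi$ be classical, with exactly these facts:

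- the facts of $B$ and the positive literals of $\psi(\vec z^{\,*})$;
- $L(a,g_1,a,e_0)$ and $L(a,g_2,e_1,a)$, for $a\in A_0$;
- $M_j(g_1,z_j^*)$, and $M_j(g_2,b)$ for $b\in B$;
- $K_R(e_1,\dots,e_1)$, and $K_R(\vec a)$ for those $\vec a$ over $A_0$ with $\pi_0(\neg R(\vec a))\ne0$.

On $\tau$, extend $\pi_0$ by zeros. Then give the value $1$ to $\neg R(\vec a)$ wherever both literals are $0$. The resulting $\pi$ is md.

We have $\pi[\![\Lambda]\!]=1$ and $A'=A_0$, and $D$ has value $1$ on $A_0$. In $\Theta_R(\vec a)$, all terms with $g=g_2$ vanish, because $Q_0$ is false in $B$. With $g=g_1$, the relations $L$ and $M_j$ determine all other bound variables. Hence $\pi[\![\Theta_R(\vec a)]\!]=\pi(K_R(\vec a))$, and so $\pi'=\pi_0$. By (1), containment fails at $(\vec t_0,\vec p)$. ∎

The simplest source of sensitivity is the usual case distinction along a path, which also appears in [2, §2.8].

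**Proposition 4.** *If $1\le b$ for every $b\neq0$, then $\mathbb S$ is positive and sensitive. This applies to $\mathbb B$, $\mathrm{Which}(X)$, $\mathbb N$ and the arctic semiring over $\mathbb N$.*

*Proof.* A product of non-zero elements is at least $1$, so $\mathbb S$ is positive. Let
$$P(u,v,w)=E(u,v)\wedge E(v,w)\wedge K(u)\wedge\neg K(w),$$
$$Q(u,v,w)=P(u,v,w)\wedge\exists s\,s'\,\big(E(s,s')\wedge K(s)\wedge\neg K(s')\big).$$
Suppose that $P$ is non-zero under an md interpretation. Then one of the pairs $(u,v)$ and $(v,w)$ makes the last factor of $Q$ non-zero, hence at least $1$. On the other hand, give the four literals of $P$ the value $1$ and all others the value $0$. This interpretation is consistent, and it gives $P=1$ and $Q=0$. ∎

Positivity is needed in Theorem 3. Let $\text{Ł}_3$ be the chain $0<\epsilon<1$, with maximum as sum and $\epsilon^2=0$.

**Proposition 5.** *The semiring $\text{Ł}_3$ is sensitive, but deciding $\sqsubseteq^{\mathrm{md}}_{\text{Ł}_3}$ is in NP.*

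The proof is in Appendix A. By the nondeterministic time hierarchy theorem, no problem in NP is coNEXP-hard.

## 4 Idempotent semirings

For idempotent semirings, the distinction can be expressed without mentioning queries. Monomials below have no coefficients.

**Definition 6.** A *gap* of $\mathbb S$ consists of a monomial $m$ in which each of $x_1,\dots,x_n$ occurs, and a sum $f(\vec x,y)$ of monomials of one common degree $d$, where $n,d\ge1$, such that:

- (G1) $m(\vec a)\le f(\vec a,b)$ for all non-zero $a_1,\dots,a_n,b$;
- (G2) $m(\vec a)\not\le f(\vec a,0)$ for some non-zero $a_1,\dots,a_n$.

For example, $x\le xy$ is a gap of $\mathbb B$ and of $\mathrm{Which}(X)$.

**Theorem 7.** *For a positive idempotent semiring $\mathbb S$, the following are equivalent:*

1. *$\mathbb S$ has no gap.*
2. *Negation is free over $\mathbb S$.*
3. *$\mathbb S$ is not sensitive.*

*If they fail, deciding $\sqsubseteq^{\mathrm{md}}_{\mathbb S}$ is coNEXP-hard. The implication $(1)\Rightarrow(2)$ does not need positivity.*

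*Proof.* $(1)\Rightarrow(2)$: Let $P(\vec u)$ be consistent, with distinct literals $\ell_1,\dots,\ell_n$, and suppose $P\sqsubseteq^{\mathrm{md}}_{\mathbb S}Q$. Define $\pi_{\vec a,b}$ over $\mathrm{var}(P)$ as follows. It sends $\ell_i$ to $a_i$. It sends the negation of each atom that occurs in $P$ with neither sign to $b$. All other literals go to $0$.

The identity assignment contributes a monomial $m(\vec a)$ to $P$. Moreover, $\pi_{\vec a,b}[\![Q(\vec u)]\!]=f(\vec a,b)$, where $f$ is a sum of monomials whose degree is the number of literal occurrences in $Q$. For non-zero $\vec a,b$ the interpretation is md, so (G1) holds. As there is no gap,
$$m(\vec a)\le f(\vec a,0)\tag{2}$$
for all non-zero $\vec a$. It also holds if some $a_i=0$, since then $m(\vec a)=0$.

Now take any interpretation $\pi$ and any assignment $v$ for $P$ with $v(\vec u)=\vec t$. Put $a_i=\pi(v(\ell_i))$, so that $v$ contributes $m(\vec a)$. The terms of $f(\vec a,0)$ come from homomorphisms $h\colon Q\to P$, and the term for $h$ is the contribution of $v\circ h$ to $\pi[\![Q(\vec t)]\!]$. Sums are least upper bounds, so (2) gives $m(\vec a)\le\pi[\![Q(\vec t)]\!]$. Summing over $v$ proves $P\sqsubseteq^{\mathrm{all}}_{\mathbb S}Q$.

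$(2)\Rightarrow(3)$: This was noted after Definition 1.

$(3)\Rightarrow(1)$: Suppose that $(m,f)$ is a gap, with $m=\prod_i x_i^{k_i}$. We use head variables $c_1,\dots,c_n,e_0,e,e_1$, unary relations $Y$ and $N$, and a relation $T$ of arity $2d$.

Each monomial of $f$, written as a list of $d$ factors, gives two $2d$-tuples, called *rows*. In both rows, a factor $x_i$ becomes $(c_i,e_0)$. A factor $y$ becomes $(e,e_0)$ in the first row and $(e_1,e)$ in the second. List all rows as $\vec r_1,\dots,\vec r_q$.

Let $\Lambda$ be the conjunction of $Y(e_1)$, $\neg Y(e_0)$, and $N(u)$ for every head variable $u$. With exponents denoting repetition, put
$$P=\Lambda\wedge\bigwedge_{j=1}^qT(\vec r_j)\wedge\bigwedge_{i=1}^n\big(Y(c_i)\wedge\neg Y(e_0)\big)^{k_i},$$
$$Q=\Lambda\wedge\exists\vec w_1\dots\vec w_q\Big(\bigwedge_{j=1}^qT(\vec w_j)\wedge\bigwedge_{l=1}^d\big(Y(s_l)\wedge\neg Y(s_l')\big)\Big).$$
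Here $\vec w_1=(s_1,s_1',\dots,s_d,s_d')$, and all bound variables are distinct.

Let $\pi$ be md, and fix values of the head at which $P$ is non-zero. Each $a_i=\pi(Y(c_i))\,\pi(\neg Y(e_0))$ is non-zero. By positivity, so is one of
$$\pi(Y(e))\,\pi(\neg Y(e_0))\quad\text{and}\quad\pi(Y(e_1))\,\pi(\neg Y(e)).$$
Call it $b$, and let $\gamma$ be the value of $\Lambda\wedge\bigwedge_jT(\vec r_j)$. Given a monomial of $f$, send $\vec w_1$ to its first or second row according to the choice of $b$, and send the other $\vec w_j$ to the remaining rows. This assignment contributes $\gamma$ times the value of the monomial at $(\vec a,b)$. By idempotence and (G1), the value of $Q$ is at least $\gamma f(\vec a,b)\ge\gamma\,m(\vec a)$, which is the value of $P$.

Next take $\vec a$ from (G2). Over the set of head variables, give $Y(c_i)$ the value $a_i$, the other literals of $P$ the value $1$, and everything else the value $0$. This interpretation is consistent. It gives $P$ the value $m(\vec a)$ and $Q$ the value $f(\vec a,0)$. So $\mathbb S$ is sensitive.

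The hardness claim follows from Theorem 3. ∎

We now apply the criterion. The first item shows that the exceptional position of $\mathbb B$ observed in [2] extends well beyond lattices.

**Corollary 8.**

1. *If an absorptive semiring has a gap, then it is $\mathbb B$, or it has a least non-zero element whose square is $0$. Negation is free over all other absorptive semirings.*
2. *Negation is free over $\mathbb B[X]$ and $\mathrm{Why}(X)$ for infinite $X$, and over the arctic semirings over $\mathbb Z$ and $\mathbb R$.*
3. *$\mathrm{Why}(X)$ has a gap for every finite $X$.*

*Proof.* (1) Take $\vec a$ as in (G2), and put $u=m(\vec a)\neq 0$ and $c=f(\vec a,0)$. A monomial containing $y$ has value at most $b$ at $(\vec a,b)$. So (G1) gives $u\le c+b$ for all $b\ne0$. If $c\neq0$, taking $b=c$ contradicts (G2). Hence $c=0$, and $u$ is the least non-zero element.

Suppose $u^2\ne0$. Then $\mathbb S$ is positive, so $c=0$ means that every monomial of $f$ contains $y$. Now (G1) at $\vec a=(1,\dots,1)$ gives $1\le b$ for all $b\ne0$. Since $1$ is the greatest element, $\mathbb S=\mathbb B$.

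(2) Suppose that (G1) holds, and fix $\vec a$. In the provenance semirings, let $b$ be a token not occurring in $\vec a$. Deleting all monomials (or sets) containing $b$ is a semiring endomorphism, so it preserves the order. It turns (G1) into $m(\vec a)\le f(\vec a,0)$. In the arctic semirings, let $b\to-\infty$.

(3) Let $X=\{p_1,\dots,p_n\}$, and put
$$m=x_0x_1\cdots x_n,\qquad f=y\,m+\sum_{i=1}^nx_0^3\prod_{1\le j\le n,\ j\ne i}x_j.$$
All monomials of $f$ have degree $n+2$. Consider a member $W=W_0\cup\dots\cup W_n$ of $m(\vec a)$, where $W_i\in a_i$. If some $W_i$ with $i\ge1$ is covered by the other sets, then $W$ belongs to the $i$-th term of the sum. Otherwise each of $W_1,\dots,W_n$ has a private token. Then $W=X$, so $W\in b\cdot m(\vec a)$ for every $b\neq0$. This proves (G1).

For (G2), take $a_0=1$ and $a_i=\{\{p_i\}\}$. Then $X$ belongs to $m(\vec a)$ but not to $f(\vec a,0)$. ∎

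**Corollary 9.** *Let $\mathbb S$ be a finite positive idempotent semiring. It is decidable from its operation tables which of the following holds:*

1. *$\mathbb S$ has no gap. Then negation is free, and deciding $\sqsubseteq^{\mathrm{md}}_{\mathbb S}$ is in $\Pi^p_2$ with no arity bound.*
2. *$\mathbb S$ has a gap. Then deciding $\sqsubseteq^{\mathrm{md}}_{\mathbb S}$ is coNEXP-complete, and it is $\Pi^p_2$-complete for every sufficiently large fixed arity bound.*

*The complexity bounds of item 2 also hold for the arctic semiring over $\mathbb N$.*

The proof is in Appendix B.

## 5 Bags and other non-idempotent semirings

The main result of this section concerns Cartesian products of selections. Each query is a conjunction of subqueries that have one variable each.

**Theorem 10.** *There is a finite schema of unary relations such that the following hold for Boolean CQNs over it.*

1. *Deciding $P\sqsubseteq^{\mathrm{md}}_{\mathbb N}Q$ is co-r.e.-complete. This remains true if only classical interpretations are allowed (bag-set semantics).*
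2. *Deciding $P\sqsubseteq^{\mathrm{con}}_{\mathbb N}Q$ is in NP.*

### 5.1 Containment without excluded middle

**Proposition 11.** *Let $X$ be infinite. Negation is free over $\mathbb Q_{\ge0}$, $\mathbb R_{\ge0}$, $\mathbb N[X]$ and $\mathrm{Trio}(X)$. Moreover, for consistent $P$, $P\sqsubseteq^{\mathrm{con}}_{\mathbb N}Q$ implies $P\sqsubseteq^{\mathrm{all}}_{\mathbb N}Q$.*

*Proof.* We first pass from md to con in the four listed semirings. Given a consistent $\pi$, give a value $b\neq0$ to $\neg R(\vec a)$ wherever both literals are $0$. The result is md. For the numerical semirings, let $b\to0$. For the other two, take $b$ to be a new token and then delete it, as in Corollary 8.

We next pass from con to all. For $\mathbb N$, $\mathbb Q_{\ge0}$ and $\mathbb R_{\ge0}$ we use the standard direct power argument. Let $\kappa$ be the interpretation over $\mathrm{var}(P)$ that gives the literals of $P$ the value $1$ and all others $0$. For any $\pi$ over $A$, form the interpretation over $\mathrm{var}(P)\times A^k$ that multiplies the values of $\kappa,\pi,\dots,\pi$ on the coordinates. It is consistent because $\kappa$ is. Query values multiply, and $\kappa[\![P(\vec u)]\!]\ge1$, so
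$$\pi[\![P(\vec t)]\!]^k\le\kappa[\![Q(\vec u)]\!]\cdot\pi[\![Q(\vec t)]\!]^k.$$
Take $k$-th roots and let $k\to\infty$.

For $\mathbb N[X]$, annotate the literals of $P$ with distinct tokens and all other literals with $0$. Containment yields a homomorphism $Q\to P$ whose multiset of literal images equals the body of $P$. For $\mathrm{Trio}(X)$, annotate a literal that occurs $k$ times with a sum of $k$ new tokens. The product of all tokens must occur in the value of $Q$. This yields a homomorphism whose multiset of images contains the body of $P$. These are Green's sufficient conditions for CQ containment over the respective semirings [9]. ∎

*Proof of Theorem 10(2).* By Proposition 11, the problem reduces to bag containment of Boolean CQs over unary relations. Adding a new variable to every atom occurrence reduces this to bag-set containment [12]. The resulting queries are *hierarchical*: the sets of atoms containing any two variables are nested or disjoint. Bag-set containment of constant-free Boolean CQs is in NP when the contained query is hierarchical [6, Thm. 3.8]. ∎

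### 5.2 Inequalities between products of sums

For $I\subseteq[n]=\{1,\dots,n\}$, write $x_I=\sum_{i\in I}x_i$. A *form* is a non-zero expression $x_I+c$ with $c\in\{0,\dots,5\}$. A *product inequality* is an inequality
$$\prod_{\ell\in\mathcal L}\ell\le\prod_{\ell\in\mathcal R}\ell$$
for finite multisets $\mathcal L,\mathcal R$ of forms. It is *valid* if it holds at all vectors of positive integers.

Hilbert's tenth problem underlies earlier undecidability results for bag containment [11, 12, 15], and the last two also use factors that penalize unintended databases. Placing the input in three coefficients is a device also used in [5]. The difficulty here is that both sides must split into linear factors.

**Lemma 12.** *For some fixed $n$, validity of product inequalities in $n$ variables is co-r.e.-hard.*

*Proof.* All unknowns range over the positive integers.

*Step 1: equations that factor.* Call an equation $V=W$ *basic* if it has one of the following shapes, with distinct unknowns:
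$$a=1,\qquad a=b,\qquad a+b=c,\qquad ac=b(a+b+c).$$
In each case $V$, $W$ and $V+W$ are products of forms. For the last shape, this is Ptolemy's identity for four collinear points:
$$ac+b(a+b+c)=(a+b)(b+c).$$

With auxiliary unknowns, the first three shapes define constants, copies and sums. Putting $c=b+1$ and $a=b+s$ turns the last shape into $s=2b^2$. Multiplication is then definable, because $w=uv$ iff $2(u+v)^2=2u^2+2v^2+4w$.

Fix an r.e.-complete set $K$ of positive integers. By the Matiyasevich–Robinson–Davis–Putnam theorem [16], there are non-zero polynomials $F,F'$ with natural coefficients such that $t\in K$ iff $F(t,\vec w)=F'(t,\vec w)$ is solvable. Introduce unknowns for all intermediate values, and for $t^2$ and $250t^4$. We obtain a fixed system $\mathcal E_0$ of basic equations in $x_1,\dots,x_k$ with the following properties, where $T=x_1+\dots+x_k\geq 2$:

- $t\in K$ iff $\mathcal E_0$ has a solution with $x_1=t$;
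- every solution satisfies $x_2=x_1^2$ and $T\ge250x_1^4$.

Let $\mathcal E$ consist of $\mathcal E_0$ and the equations $y=x_1$ and $z=x_2$. The new unknowns $y,z$ are not included in $T$.

*Step 2: the penalty.* Put
$$\rho=\prod_{(V=W)\in\mathcal E}\frac{(V+W)^2}{4VW}=\prod_{(V=W)\in\mathcal E}\Big(1+\frac{(V-W)^2}{4VW}\Big).$$
Then $\rho=1$ at solutions of $\mathcal E$. A violated equation of $\mathcal E_0$ contributes at least $1+1/(4T^4)$, since $V,W\le T^2$. If $\delta=|y-x_1|\ge1$, then $y\le2T\delta$, so the equation $y=x_1$ contributes at least $1+1/(8T^2)\ge1+1/(4T^4)$. The same applies to $z=x_2$. Hence
$$\ln\rho\ge\frac1{8T^4}\quad\text{at every non-solution of }\mathcal E.\tag{3}$$

*Step 3: a smaller term that reads the input.* For $\xi>0$, let
$$G(\xi)=\ln\frac{\xi(\xi+2)^6(\xi+4)}{(\xi+1)^4(\xi+3)^4}=-\int_{[0,1]^4}\frac{6\,d\vec r}{(\xi+r_1+r_2+r_3+r_4)^4}.$$
The equality holds because $G$ is the fourth forward difference of $\ln$. It follows that
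$$-\frac6{\xi^4}\le G(\xi)<0,\qquad\frac{24}{(\xi+4)^5}\le G'(\xi)\le\frac{24}{\xi^5}.$$
For $s\in\{1,y,z\}$, put $g(s)=G(T+s)-G(T)$. The bounds on $G$ give $0\le g(s)\le6/T^4$. The bounds on $G'$, together with $(1+r)^{-5}\ge1-5r$, give
$$g(s)=\frac{24s}{T^5}(1-\varepsilon_s),\qquad0\le\varepsilon_s\le\frac{5(s+4)}T\le\frac{25s}T.\tag{4}$$

For an input $t\ge1$, define
$$\Phi_t=192\,t\ln\rho+2g(z)-4t\,g(y)+(2t^2-1)\,g(1).$$
This is an integer combination of logarithms of forms. So "$\Phi_t\ge0$" is a product inequality in $k+2$ variables, computable from $t$. We show that it is valid iff $t\notin K$.

*Step 4: verification.* At a non-solution, (3) gives $\Phi_t\ge24t/T^4-24t/T^4=0$.

At a solution we have $\rho=1$, $z=y^2$ and $T\ge250y^4$. By (4),
$$\frac{T^5}{24}\Phi_t=2(y-t)^2-1-2y^2\varepsilon_z+4ty\,\varepsilon_y-(2t^2-1)\varepsilon_1,$$
and each $\varepsilon_s$ is at most $25y^2/T\le1/(10y^2)$.

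Suppose $y\ne t$. Since $t^2\le2y^2+2(y-t)^2$, we have
$$2y^2+2t^2\le6y^2+4(y-t)^2\le10y^2(y-t)^2.$$
Therefore $T^5\Phi_t/24\ge(y-t)^2-1\ge0$.

Suppose $y=t$. Then $T^5\Phi_t/24\le-1+4/10<0$.

So $\Phi_t$ is negative exactly at the solutions with $y=t$, and these exist iff $t\in K$. ∎

**Lemma 13.** *Lemma 12 remains true when all forms have constant term $0$.*

*Proof.* Add variables $u_1,\dots,u_5$, and replace each form $\ell=x_I+c$ by $\ell'=x_I+u_1+\dots+u_c$. Multiply the right side by $(u_1\cdots u_5)^{|\mathcal L|}$. At positive integers we have $\ell\le\ell'\le u_1\cdots u_5\,\ell$, so validity is preserved. Setting all $u_i=1$ gives the converse. ∎

### 5.3 From inequalities to queries

*Proof of Theorem 10(1).* Counterexamples can be enumerated, so both problems are co-r.e. For hardness, start from an inequality as in Lemma 13,
$$\prod_{I\in\mathcal L}x_I\le\prod_{I\in\mathcal R}x_I,\tag{5}$$
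where the sets $I\subseteq[n]$ are non-empty and $p=|\mathcal L|\ge1$. The schema consists of unary relations $U,R_1,\dots,R_n$.

A *type* is a set $J\subseteq[n]$, read as the truth assignment that makes $R_j$ true iff $j\in J$. A *cube* is a conjunction, possibly empty, of symbols $R_j$ and $\neg R_j$. Given natural numbers $\mu_J$ for all types, let $\mu(C)$ be the sum of $\mu_J$ over the types satisfying the cube $C$. We use the cubes
$$C_i=R_i\wedge\bigwedge_{j\ne i}\neg R_j,\qquad D_I=\bigwedge_{j\notin I}\neg R_j,\qquad E_i=R_i.$$

**Claim.** Inequality (5) is valid iff the following holds for all $\mu$:
$$\prod_{I\in\mathcal L}\mu(D_I)\prod_{i=1}^n\mu(C_i)^{2p}\ \le\ \prod_{I\in\mathcal R}\mu(D_I)\prod_{i=1}^n\big(\mu(D_{\{i\}})\,\mu(E_i)\big)^p.\tag{6}$$

Given positive $x_1,\dots,x_n$, put $\mu_{\{i\}}=x_i$ and $\mu_J=0$ for all other types. Then (6) is (5) multiplied by $\prod_ix_i^{2p}$. This proves one direction.

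Conversely, assume that (5) is valid, take any $\mu$, and put $x_i=\mu(C_i)=\mu_{\{i\}}$. If some $x_i=0$, the left side of (6) is $0$. Otherwise let
$$\lambda=\prod_{i=1}^n\frac{\mu(D_{\{i\}})}{x_i}\cdot\frac{\mu(E_i)}{x_i}.$$
Each of these $2n$ quotients is at least $1$, and $\mu(D_{\{i\}})=\mu_\emptyset+x_i$. Therefore
$$x_I\le\mu(D_I)\le\sum_{i\in I}\big(\mu_\emptyset+\mu(E_i)\big)\le\sum_{i\in I}\frac{(\mu_\emptyset+x_i)\,\mu(E_i)}{x_i}\le\lambda x_I.$$
Together with (5), this gives $\prod_{\mathcal L}\mu(D_I)\le\lambda^p\prod_{\mathcal R}\mu(D_I)$, which is (6). The claim is proved.

Write (6) as $\prod_{C\in\mathcal A}\mu(C)\le\prod_{C\in\mathcal B}\mu(C)$, for multisets of cubes $\mathcal A$ and $\mathcal B$. Define the safe queries
$$[C]_1=\exists x\,\big(U(x)\wedge C(x)\big),\qquad[C]_2=\exists x\,\big(U(x)\wedge C(x)\wedge C(x)\big).$$
Using a new variable in every factor, put
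$$P=\bigwedge_{C\in\mathcal A}\big([C]_1\wedge[C]_1\big),\qquad Q=\bigwedge_{C\in\mathcal A}[C]_2\wedge\bigwedge_{C\in\mathcal B}[C]_1.$$

Suppose that (6) always holds, and let $\pi$ be md. Every element $a$ has the type $\{j:\pi(R_j(a))\neq0\}$. Let $\mu_J$ be the sum of $\pi(U(a))$ over the elements of type $J$. Since $\pi$ is md, the value of $C(a)$ is at least $1$ if the type of $a$ satisfies $C$, and it is $0$ otherwise.

Let $V_1(C)$ and $V_2(C)$ be the values of $[C]_1$ and $[C]_2$. Then $\mu(C)\le V_1(C)$, and the Cauchy–Schwarz inequality gives $V_1(C)^2\le\mu(C)V_2(C)$. Hence
$$\pi[\![P]\!]\le\prod_{\mathcal A}V_2(C)\prod_{\mathcal A}\mu(C)\le\prod_{\mathcal A}V_2(C)\prod_{\mathcal B}\mu(C)\le\pi[\![Q]\!].$$

Suppose instead that some $\mu$ violates (6). Take the classical interpretation with $\mu_J$ elements of each type $J$, all of them in $U$. There $V_1(C)=V_2(C)=\mu(C)$, so
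$$\pi[\![P]\!]=\Big(\prod_{\mathcal A}\mu(C)\Big)^2>\prod_{\mathcal A}\mu(C)\prod_{\mathcal B}\mu(C)=\pi[\![Q]\!].$$

Thus containment holds, over md and over classical interpretations alike, iff (5) is valid. ∎

## 6 Concluding remarks

Over a positive idempotent semiring, negation is free precisely when no inequality of the shape in Definition 6 distinguishes zero from the non-zero values. Over any positive semiring, one essential use of excluded middle brings the full Boolean lower bound with it. Several questions remain.

1. Is there an algebraic characterization of sensitivity for non-idempotent semirings?
2. Which complexities occur for sensitive semirings with zero divisors?
3. How many unary relations does Theorem 10 need? Our number comes from a universal Diophantine system and has not been optimized.

## A Omitted proofs from §3

We use a variant of the small model argument for idempotent semirings in [14].

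**Lemma 14.** *Let $\mathbb S$ be idempotent. Then $P\sqsubseteq^{\mathrm{md}}_{\mathbb S}Q$ iff, for every md interpretation $\pi$ over $\mathrm{var}(P)$, the contribution of the identity assignment to $P$ is at most $\pi[\![Q(\vec u)]\!]$.*

*Proof.* Necessity is clear. For sufficiency, take an md interpretation $\pi$ and an assignment $v$ for $P$ with $v(\vec u)=\vec t$. Then $\pi^v(\ell)=\pi(v(\ell))$ defines an md interpretation over $\mathrm{var}(P)$. So the contribution of $v$ is at most $\pi^v[\![Q(\vec u)]\!]$. Every term of this sum is also a term of $\pi[\![Q(\vec t)]\!]$. As sums are least upper bounds, the containment follows. ∎

*Proof of Proposition 5.* Let $P$ be the Boolean query containing $Y(c)$ once and each of the following literals twice:
$$Y(d),\quad K(u),\quad\neg K(w),\quad T(u,w,c),\quad T(u,v,d),\quad T(v,w,d).$$
Let
$$Q=\exists s\,s'\,r\,\big(T(s,s',r)\wedge K(s)\wedge\neg K(s')\wedge Y(r)\wedge Y(r)\big).$$
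In a non-zero contribution to $P$, all doubled literals have value $1$. If $Y(c)=1$, then $(u,w,c)$ gives $Q=1$. If $Y(c)=\epsilon$ and the interpretation is md, then $(u,v,d)$ or $(v,w,d)$ gives $Q\ge\epsilon$. So $P\sqsubseteq^{\mathrm{md}}Q$.

Now give $Y(c)$ the value $\epsilon$, the other literals of $P$ the value $1$, and everything else $0$. Then $P\ge\epsilon$ and $Q=0$. Hence $\text{Ł}_3$ is sensitive.

For the upper bound, take any consistent $P$ and apply Lemma 14. Call an atom over $\mathrm{var}(P)$ *open* if it occurs in $P$ with neither sign. By monotonicity, we may assume that the non-zero literal of each open atom has value $\epsilon$. The identity assignment has a non-zero contribution in only two cases.

In the first case, all literals of $P$ have value $1$. The requirement is then that there be a homomorphism $Q\to P$.

In the second case, one literal $\ell$ occurring exactly once has value $\epsilon$, and the others have value $1$. For each choice of signs of the open atoms, some assignment must give $Q$ no factor $0$ and at most one factor $\epsilon$.

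Call a literal of an open atom *usable* if some head-preserving map sends one literal occurrence of $Q$ to it, and all other occurrences to literals of $P$ different from $\ell$. All choices of signs are covered iff one of the following holds:

- some homomorphism $Q\to P$ hits $\ell$ at most once;
- both literals of some open atom are usable.

A certificate thus consists of one homomorphism and at most two maps for each $\ell$. ∎

## B Omitted proofs from §4

*Proof of Corollary 9.* The lower bounds follow from Theorems 3 and 7 and Proposition 4.

*Deciding whether there is a gap.* Identifying variables that receive the same value in (G2) preserves a gap, so we may assume $n\le|\mathbb S|$. Conditions (G1) and (G2) depend only on the functions defined by $m$ and $f$.

Let $\mathcal M_d$ be the set of functions $\mathbb S^{n+1}\to\mathbb S$ defined by monomials of degree $d$. The set $\mathcal M_d$ determines $\mathcal M_{d+1}$, and there are finitely many possible sets. We can therefore list them all by computing until one repeats. The candidates for $f$ are the sums of subsets of some $\mathcal M_d$. The candidates for $m$ are obtained by closing $x_1\cdots x_n$ under multiplication by the $x_i$. This leaves finitely many pairs to test.

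*Finite semirings.* A sum in $\mathbb S$ equals the sum of at most $|\mathbb S|$ of its terms. Hence, given $\pi$ and $u\in\mathbb S$, checking $u\le\pi[\![Q(\vec u)]\!]$ is in NP.

If there is no gap, the proof of Theorem 7 shows that containment for consistent $P$ is equivalent to (2) holding for all $\vec a$. Since $\vec a$ has polynomial size, this is a $\Pi^p_2$ condition for any arity.

In general, we apply Lemma 14. An interpretation over $\mathrm{var}(P)$ has polynomial size when the arity is bounded, which gives $\Pi^p_2$. Otherwise it has exponential size, and $Q$ can be evaluated in exponential time, which gives coNEXP.

*The arctic semiring over $\mathbb N$.* In Lemma 14, fix which literal of each atom differs from $-\infty$. A counterexample is then a natural solution of a system of linear inequalities. The system has one unknown for each atom and one inequality for each assignment of $Q$ with finite value. Its coefficients are bounded by the sizes of the queries.

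If such a system is solvable, it has a solution of bit size polynomial in the number of unknowns and the size of the largest inequality, whatever the number of inequalities [17, §17.1]. A maximum is attained by a single term. The preceding algorithms therefore apply. ∎
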